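\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,bm,cite}
\newcommand{\Om}{\bm{\Omega}}
\newcommand{\Ph}{\bm{\Phi}}
\newcommand{\De}{\bm{\Delta}}
\newcommand{\Th}{\bm{\Theta}}
\newcommand{\Sg}{\bm{\Sigma}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bv}{\bm{v}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Global Minimizers in Sparse-Group Log-Sum Penalized\\
Graphical Model Learning for Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the sparse inverse power spectral density (PSD) of a
high-dimensional stationary Gaussian time series. For the frequency-domain
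likelihood with a sparse-group log-sum penalty, some local minimizer is known
to be accurate when the dimension is much smaller than the sample size. In this
paper we analyze the global minimizers of the unconstrained objective, under the
exact law of the data, allowing exponentially large dimension and strongly
non-convex penalties. We prove that they exist and that, once their large
eigenvalues are clipped, all of them attain the minimax Frobenius rate. For
strong edges they attain the parametric rate, with no logarithmic factor. In the
regime of the earlier theorem no clipping is needed, and the squared error bound
improves by a factor $\min\{M,\ln p\}$, for $p$ series and $M$ frequencies. We
give a matching lower bound, and show by examples that neither the clipping nor
our lower limit on the penalty weight can be dropped.
\end{abstract}

\section{Introduction}

A graphical model records which variables interact once all the others are
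accounted for. Let $\bm x(t)\in\mathbb R^p$ be a zero-mean stationary Gaussian
time series with covariance function $\bm R_{xx}(\tau)$ and PSD $\bS_0(f)$. Its
conditional independence graph (CIG) has node set $[p]=\{1,\dots,p\}$, and omits
the edge $\{i,j\}$ when the $i$th and $j$th series are independent given the
rest. By \cite{Dahlhaus}, this happens exactly when
$[\bS_0^{-1}(f)]_{ij}\equiv0$, which makes the inverse PSD the object to estimate.

Group-lasso and sparse-group lasso (SGL) estimators are studied in
\cite{Jung,TugnaitSGL}, and frequency-wise graphical lasso estimators in
\cite{Deb,Wang}. Tugnait \cite{Tugnait} replaced the lasso by the log-sum
penalty (LSP) of \cite{Candes}. For $M$ bands of $K$ frequencies each and $O(s)$
edges, \cite[Theorem 1]{Tugnait} states that \emph{some local} minimizer has
Frobenius error $O_P(C_1r_n)$, where $C_1>1$ and
\begin{equation}\label{rn}
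 r_n^2=M(p+s)\ln(p)/K .
\end{equation}
It requires $r_n\to0$, hence $p\ll n$ for sample size $n$, and it relies on the
asymptotic law of the discrete Fourier transform (DFT). Extensions, with local
convexity and graph recovery results, appear in \cite{TugnaitMA,TugnaitTD}.

For i.i.d.\ data, \cite{Loh15,Loh17} control all stationary points, given a side
constraint and a penalty whose concavity is dominated by the curvature of the
loss. Oracle rates for particular reweighting schemes are obtained in
\cite{Fan,Sun}. Global minimizers with concave penalties are analyzed for linear
regression in \cite{ZhangZhang}. For the Gaussian likelihood with $p>K$, even
their existence is in question, since the LSP grows no faster than the
log-determinant. The sufficient condition in \cite{Carter} asks for a weight on
the logarithm larger than the nullity of the sample covariance, here $p-K$.

In this paper we prove a lower bound on the objective of \cite{Tugnait} that
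holds on the whole positive definite cone (Theorem 1). It shows that a weight of
order $1/K$ suffices for existence, and this order is sharp. For every global
minimizer, after clipping, it gives squared error of order
\begin{equation}\label{psi}
 \psi_h=\frac{Mp+s\,[\,h\ln(eM/h)+\ln p\,]}{K}
\end{equation}
plus the smoothing bias, when edges are active in $h$ bands on average. For
bounded degree this needs only $K\gtrsim M+\ln p$. The rate is minimax
(Theorem 2), and its logarithms disappear for strong edges. A version with
$\ln n$ in place of $\ln(eM/h)$ holds for arbitrary graphs. That version covers
tunings with inaccurate local minimizers, so it cannot follow from a theory of
stationary points.

Our proof reads the penalty as a code length, an idea due to \cite{BarronCover}
and applied to the graphical lasso in \cite{Chatterjee}. We combine it with a
log-determinant inequality (Lemma 1). That inequality is a quantitative form of
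the known principle that a low-rank matrix cannot concentrate on a sparse
pattern \cite{Golovnev,Musco}. The edge term in \eqref{psi} is the analogue of
the double-sparse regression rate of \cite{Cai,Li}.

\emph{Notation}: $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$
the Frobenius norm, and $\sigma_l(\cdot)$ the $l$th singular value. For
$\bX=[\bX_1\cdots\bX_M]$ with $p\times p$ blocks, $X_{ijk}=[\bX_k]_{ij}$ and
$\bX^{(ij)}=(X_{ij1},\dots,X_{ijM})$. We call $\bX$ Hermitian, or write
$\bX\succ\bm0$, if this is true of each block. For Hermitian arrays,
$\ip{\bX}{\bY}=\sum_k\tr(\bX_k\bY_k)$. Positive constants $c,C$ depend only on
$\beta$ and $\gamma$ below, and may change from line to line.

\section{Sparse-Group Log-Sum Penalized Negative Log-Likelihood}

We use the formulation of \cite{Tugnait}. Let
$\bm d_l=n^{-1/2}\sum_{t=0}^{n-1}\bm x(t)e^{-2\pi\mathrm i lt/n}$. Take $K$ odd
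and $M=\lfloor(n-K-1)/(2K)\rfloor\ge1$. Band $k\in[M]$ consists of the indices
$(k-1)K<l\le kK$, and has center frequency $\tilde f_k=(2kK-K+1)/(2n)$. Let
$\hat\bS_k$ be the average of $\bm d_l\bm d_l^H$ over band $k$. The target is
\[
 \Om_0=[\Ph_{01}\cdots\Ph_{0M}],\qquad \Ph_{0k}=\bS_k^{-1},\qquad
 \bS_k=\bS_0(\tilde f_k).
\]
For $\Om=[\Ph_1\cdots\Ph_M]\succ\bm0$ the objective is $L=G+P$, where
\begin{align*}
 G(\Om)&=\sum_{k=1}^M\big[\tr(\hat\bS_k\Ph_k)-\ln\det\Ph_k\big],\\
 P(\Om)&=\sum_{i\ne j}\Big[\sum_{k=1}^M\rho_1(|\Omega_{ijk}|)
          +\rho_2(\|\Om^{(ij)}\|)\Big],\qquad
 \rho_\nu(x)=\lambda_\nu\ln(1+x/\epsilon),
\end{align*}
and $\lambda_1,\lambda_2,\epsilon>0$. We describe $\rho_\nu$ through its
\emph{threshold} $\mu_\nu$, the unique positive root of $\rho_\nu(x)=x^2$
(cf.\ \cite{ZhangZhang}). Thus
$\lambda_\nu=\mu_\nu^2/\ln(1+\mu_\nu/\epsilon)$. The cost of penalizing a true
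coefficient of size $x$ will be
\[
 \omega_\nu(x)=\min\{\mu_\nu,\ \rho_\nu(x)/x\}^2 .
\]
It tends to zero as $x$ grows, whereas for the lasso it would be constant.

\section{Optimization}\label{sec:opt}

We write $\hat\Om$ for any global minimizer of $L$ over all $\Om\succ\bm0$.
There may be none.

\medskip\noindent\emph{Proposition 1 (Non-existence)}. If $p\ge2K$ and
$\lambda_1+\lambda_2/M<1/(4K)$, then under (A1)--(A2) below,
$\inf L=-\infty$ almost surely, for every $\epsilon>0$. $\quad\bullet$

\smallskip\noindent\emph{Proof}. The DFT vectors have a joint density. Hence,
almost surely, for each $k$ and each $i>K$, $\hat\bS_k$ has a null vector
$\bv_{ki}$ supported on $[K]\cup\{i\}$ with $i$th entry $1$. The matrix
$\bm V_k=\sum_{i>K}\bv_{ki}\bv_{ki}^H$ has rank $p-K$, and its nonzero
off-diagonal entries lie in the first $K$ rows or columns. At
$\Ph_k=\bI+u\bm V_k$, as $u\to\infty$,
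\[
 L\le[-M(p-K)+2Kp(M\lambda_1+\lambda_2)]\ln u+O(1)\to-\infty .
 \qquad\blacksquare
\]

For $B>0$, the \emph{clipped} array $[\Om]_B$ replaces each eigenvalue $x$ of
each $\Ph_k$ by $\min(x,B)$. Clipping is done after optimization, and edges are
still read from the unclipped array.

The algorithm of \cite{Tugnait} repeatedly replaces $\rho_\nu$ by its tangent at
the current point and solves the resulting weighted SGL problem. The tangent
majorizes $\rho_\nu$, so $L$ does not increase \cite{ZouLi}. We denote the
iterates by $\Om^{(1)},\Om^{(2)},\dots$, and start from the minimizer
$\Om^{(0)}$ of $G+\bar P$ subject to $\bm0\prec\Ph_k\preceq\beta\bI$. Here
$\beta$ is as in (A2), and $\bar P$ is $P$ with $\rho_\nu(x)$ replaced by
$\mu_\nu x$.

\section{Consistency}

Assume
\begin{itemize}
\item[(A1)] $\{\bm x(t)\}$ is zero-mean, stationary and Gaussian, with
absolutely summable covariances, and $p\ge2$.
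\item[(A2)] $\beta^{-1}\bI\preceq\bS_0(f)\preceq\beta\bI$ for all $f$, for some
$\beta\ge2$.
\end{itemize}
Let $\mathcal E$ be the set of ordered pairs $i\ne j$ with
$\Om_0^{(ij)}\ne\bm0$, and $\mathcal T$ the set of triples with $i\neq j$ and
$\Omega_{0,ijk}\ne0$. Put $s=|\mathcal E|$ and $s_1=|\mathcal T|$, so that
$s\le s_1\le Ms$.

Call a subset of $[p]^2$ \emph{$d$-thin} if, after at most $d^2$ of its elements
are deleted, it has at most $d$ elements in each row and column. Let $d$ be the
least positive integer for which $\mathcal E$ together with the diagonal is
$d$-thin. Then $d$ is at most one plus the maximum degree, and also
$d\le1+\sqrt s$.

Define the smoothing bias and a loss by
\[
 b^2=\sum_k\|\E\hat\bS_k-\bS_k\|_F^2,\qquad
 D(\De)=\sum_k\ln\det(\bI+\De_k^2).
\]

\noindent\emph{Theorem 1 (Global consistency)}. For $\gamma>0$ there is
$C_*=C_*(\beta,\gamma)\ge2$ with the following property. Assume (A1)--(A2),
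$K\ge\max\{M+\ln p,\,C_*\}$, and, for some $h\in[M]$,
\begin{equation}\label{tune}
 \mu_1\ge C_*\sqrt{\frac{\ln(eM/h)}K},\qquad
 \mu_2\ge C_*\sqrt{\frac{h+\ln p}K},\qquad \lambda_1\ge\frac{C_*}K .
\end{equation}
Define $R$ in either of two ways.
\begin{itemize}
\item[(a)] For any graph, $R=Mp/K+P(\Om_0)+b^2$.
\item[(b)] If $d^2\max\{\lambda_1,\lambda_2,\mu_1^2,\mu_2^2\}\le1/C_*$,
\[
 R=\frac{Mp+s_1+hs}K+\sum_{\mathcal T}\omega_1(|\Omega_{0,ijk}|)
   +\sum_{\mathcal E}\omega_2(\|\Om_0^{(ij)}\|)+b^2 .
\]
\end{itemize}
Then, with probability at least $1-p^{-\gamma}$,
\begin{equation}\label{main}
 L(\Om)-L(\Om_0)\ge c\,D(\Om-\Om_0)-CR\qquad\text{for all }\Om\succ\bm0 .
\end{equation}
On this event a global minimizer exists. Every global minimizer satisfies, for
all $B\ge\beta$,
\begin{equation}\label{frob}
 \|[\hat\Om]_B-\Om_0\|_F^2\le CB^4R,\qquad
 \|\hat\Om-\Om_0\|_F^2\le e^{CR}-1 .\qquad\bullet
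\end{equation}

\noindent\emph{Corollary 1 (Rates)}. Assume (A1)--(A2) and
$K\ge\max\{M+\ln p,C_*\}$. In (i) and (ii), take equality in the first two
conditions of \eqref{tune}, take any
$\epsilon\in[K^{-1/2},\max_\nu\mu_\nu]$, and suppose $K\ge Cd^2(h+\ln(pM))$.
Then Theorem 1 applies, with the following bounds.
\begin{itemize}
\item[(i)] \emph{Minimax rate.} If $s_1\le hs$, then $R\le C\psi_h+b^2$.
\item[(ii)] \emph{Strong edges.} Let $h=1$ and $\epsilon=K^{-1/2}$. Suppose all
nonzero off-diagonal entries of $\Om_0$ have modulus at least
$\sqrt K\max_\nu\mu_\nu^2$, which is of order $\ln(pM)/\sqrt K$. Then
$R\le C(Mp+s_1)/K+b^2$.
\item[(iii)] \emph{Any graph.} Let $\epsilon=1/n$, $\lambda_1=2C_*^2/K$ and
$\lambda_2=2C_*^2(1+\ln p)/(K\ln n)$. Then
$R\le C(Mp+s_1\ln n+s\ln p)/K+b^2$. $\quad\bullet$
\end{itemize}

\noindent\emph{Corollary 2 (Iterates)}. In the setting of Corollary 1(i) with
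$\epsilon=\max_\nu\mu_\nu$, the iterates of Sec.~\ref{sec:opt} satisfy
$\sup_{j\ge0}\|[\Om^{(j)}]_\beta-\Om_0\|_F^2=O_P(\psi_h+b^2)$ as
$p\to\infty$. $\quad\bullet$

\medskip\noindent\emph{Theorem 2 (Lower bound)}. Let $p$ exceed an absolute
constant and let $h\in[M]$. Let integers $s,d$, with $s$ even, satisfy
$2\le s\le\min\{p(d-1)/3,\,p^{3/2}\}$ and $K\ge d^2\ln(pM)$. Consider the
processes that satisfy (A1)--(A2) with $\beta=2$, whose CIG has at most $s/2$
edges and maximum degree at most $d-1$, and for which $s_1\le hs$ and
$b^2\le\psi_h$. For every estimator $\tilde\Om$ based on
$\bm x(0),\dots,\bm x(n-1)$, one of these processes has
\[
 \mathbb P\big(\|\tilde\Om-\Om_0\|_F^2\ge c\,\psi_h\big)\ge1/2 .\qquad\bullet
\]

The proofs are in the appendices.

\medskip\noindent\textbf{Remark 1}. The analysis in \cite{Tugnait} treats the
$\bm d_l$ as independent proper Gaussian vectors with covariance $\bS_k$ in band
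$k$. Our proof of Theorem 1 applies unchanged to that model, in which $b=0$.
The conditions $M/K\to0$ and $r_n\to0$ of \cite{Tugnait} imply the sample size
conditions of Corollary 1(i) with $h=M$, because $d\le1+\sqrt s$. They also give
$R\to0$. So, with our tuning, every \emph{unclipped} global minimizer obeys
\[
 \|\hat\Om-\Om_0\|_F^2\le C\,\frac{M(p+s)+s\ln p}K
 \le\frac{C\,r_n^2}{\min\{M,\ln p\}} .
\]
When $p\gg n$, the bound $\psi_h$ should be compared with
$\|\Om_0\|_F^2\asymp Mp$. For bounded degree their ratio vanishes once
$K/\ln p\to\infty$. $\;\Box$

\medskip\noindent\textbf{Remark 2}. Suppose
$\sum_\tau|\tau|\,\|\bm R_{xx}(\tau)\|\le A$. Then
$\|\E\bm d_l\bm d_l^H-\bS_0(l/n)\|\le A/n$, and $\bS_0$ is $2\pi A$-Lipschitz.
Hence $\|\E\hat\bS_k-\bS_k\|\le\pi AK/n$ and $b^2\le3A^2p/M$. For fixed $A$ and
$M\asymp n^{1/3}$ this is $O(Mp/K)$, so the bias does not affect the
rates. $\;\Box$

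\section{An Example}

The next example shows that in the first bound of \eqref{frob} one can neither
drop the clipping nor replace ``global'' by ``local.''

Let $p\to\infty$ through powers of two. Take $K\sim p^{3/2}$ and $n=4K$, so that
$M=1$. Let $\bm A$ be the Sylvester--Hadamard matrix. It is symmetric, satisfies
$\bm A^2=p\bI$, and has $(p^2+p)/2$ entries $+1$, the rest being $-1$. Let
$\bm x(t)$ be i.i.d.\ Gaussian with precision matrix $\Om_0=\bI+\theta\bm A$,
where $\theta=1/(2\sqrt p)$. Then we may take $\beta=2$, and $b=0$. Use the
tuning of Corollary 1(iii).

\medskip\noindent\emph{Proposition 2}. With probability tending to one, every
global minimizer satisfies
\[
 \|[\hat\Om]_2-\Om_0\|_F^2\le C\sqrt p\,\ln p,\qquad
 \|\hat\Om-\Om_0\|_F^2>p/64 .
\]
Moreover, some local minimizer has squared error at least $(p-1)/4$, with or
without clipping. $\quad\bullet$

\smallskip\noindent\emph{Proof}. The first bound is Corollary 1(iii).

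Let $\zeta_l$ be the eigenvalues of the normalized complex Wishart matrix
$\Om_0^{1/2}\hat\bS_1\Om_0^{1/2}$. Then $\E\sum_l(\zeta_l-1)^2=p^2/K$. Since
$p/K\to0$, also $\max_l|\zeta_l-1|\to0$ in probability. Therefore
\[
 \inf G-G(\Om_0)=-\sum_l(\zeta_l-1-\ln\zeta_l)=-O_P(\sqrt p).
\]
Put $\Pi=(\lambda_1+\lambda_2)p^2\ln(n\theta)\asymp\sqrt p\ln p$. If
$\|\Om-\Om_0\|_F^2\le p/64$, at most $p^2/4$ entries of $\Om-\Om_0$ exceed
$\theta/2$ in modulus. So $P(\Om)\ge(3/4-o(1))\Pi$ on this ball.

Now let $\Om'=\Om_0+\theta\bm1\bm1^\top$. All negative off-diagonal entries
cancel, so $P(\Om')\le(1/2+o(1))\Pi$. Also
$G(\Om')-G(\Om_0)\le\theta\bm1^\top\hat\bS_1\bm1=O_P(\sqrt p)$. Thus $\Om'$ has
a smaller objective than every point of the ball, which proves the second bound.

Finally, let $\Om''=\operatorname{diag}(\hat\bS_1)^{-1}$. With probability
tending to one $\|\hat\bS_1\|\le3$, and then convexity gives
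$G(\Om''+\De)-G(\Om'')\ge-3\sum_{i\ne j}|\Delta_{ij}|$. Since
$\rho_1'(0)=\lambda_1n\ge8$, $\Om''$ is a local minimizer. It is diagonal, and
stays so after clipping, so its squared error is at least
$p(p-1)\theta^2$. $\blacksquare$

\medskip Here $r_n^2\asymp\sqrt p\ln p$. So the rate \eqref{rn} can fail by a
polynomial factor for the unclipped global minimizer when $r_n$ is large, even
though $p\ll n$.

\section{Conclusions}

The sparse-group log-sum estimator of \cite{Tugnait} was known to have an
accurate local minimizer when $p\ll n$. We showed that its global minimizers
exist in high dimensions and that, after clipping, they are minimax optimal and
reach the parametric rate for strong edges. The tuning uses a bound on $\beta$,
and the constants are not optimized. Corollary 2 shows that the reweighting
iterates retain the minimax rate. We do not claim that they find a global
minimizer or attain the rates of Corollary 1(ii)--(iii).

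\appendix
\section{Auxiliary Lemmas}

Throughout, $\De=\Om-\Om_0$ and $\bW_k=\hat\bS_k-\E\hat\bS_k$. The constant
$C_*$ is chosen last, larger than finitely many constants that do not depend
on it.

\emph{The penalty.} Each $\rho=\rho_\nu$ is increasing, concave and subadditive,
and $\rho(x)/x$ is decreasing. For $x\ge0$ and $u\ge1$,
\begin{gather}
 \mu\min(x,\mu)\le\rho(x)\le\mu\max(x,\mu),\qquad
 \rho(ux)\le\rho(x)+\lambda\ln u,\label{p1}\\
 \rho(u\mu)\ge\mu^2+\tfrac12\min(\lambda,\mu^2)\ln u .\label{p2}
\end{gather}
For \eqref{p2}, note that $y\mapsto\rho(\mu e^y)$ is convex, that its slope at
$0$ is $\lambda\mu/(\epsilon+\mu)\ge\frac12\min(\lambda,\lambda\mu/\epsilon)$,
and that $\lambda\mu/\epsilon\ge\rho(\mu)=\mu^2$.

\emph{The data.} By (A2) and Parseval's identity, the covariance of the stacked
sample has spectrum in $[\beta^{-1},\beta]$. Let
$\bm z=\sqrt2(\operatorname{Re}\bm d_l,\operatorname{Im}\bm d_l)_{1\le l\le MK}$.
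Since $MK<n/2$, $\bm z$ is the image of the sample under a matrix with
orthonormal rows. So $\bm z$ is centered Gaussian, and its covariance $\Sg_z$
has spectrum in $[\beta^{-1},\beta]$. This is the only property of the data used
for Theorem 1.

For Hermitian $\bX$ we have
$K\ip{\hat\bS}{\bX}=\frac12\bm z^\top\mathcal X\bm z$, where $\mathcal X$ is
real symmetric and has each eigenvalue of each $\bX_k$ repeated $2K$ times. Hence
\begin{equation}\label{det}
 \E e^{K\ip{\hat\bS}{\bX}}=\det(\bI-\Sg_z^{1/2}\mathcal X\Sg_z^{1/2})^{-1/2}
\end{equation}
whenever the matrix on the right is positive definite. Since
$-y-\ln(1-y)\le y^2$ for $|y|\le1/2$,
\begin{equation}\label{mgf}
 \ln\E e^{K\ip{\bW}{\bX}}\le K\beta^2\|\bX\|_F^2\qquad
 \text{if }\max_k\|\bX_k\|\le1/(2\beta).
\end{equation}

The first lemma takes the place of restricted strong convexity. It puts no bound
on the size of $\bX$.

\medskip\noindent\emph{Lemma 1}. Let $\bX$ have any number of $p\times p$
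blocks, let $T\subseteq[p]^2$ be $d$-thin, and put $m=64d$. If $g$ is concave
and nondecreasing on $[0,\infty)$ with $g(0)=0$, then
\[
 \sum_{T}g(\|\bX^{(ij)}\|^2)\le
 3m^2\sum_{k,l}g\Big(\frac{\sigma_l^2(\bX_k)}{m^2}\Big)
 +\frac18\sum_{T^c}g(\|\bX^{(ij)}\|^2).\qquad\bullet
\]

\noindent\emph{Proof}. On the finitely many arguments that occur, $g$ agrees
with a nonnegative combination of functions $u\mapsto\min(u,\theta)$. By
linearity and scaling we may take $g(u)=\min(u,1)$.

Write $\bX_k=\bY_k+\bZ_k$, where $\bY_k$ carries the singular values above $m$.
Put $r=\sum_k\operatorname{rank}\bY_k$. The first term on the right is then
$3(m^2r+\|\bZ\|_F^2)$. Let $x_{ij}=g(\|\bX^{(ij)}\|^2)$ and
$y_{ij}=g(\|\bY^{(ij)}\|^2)$.

Consider a matching $\{(i_a,j_a)\}_a$, that is, positions in distinct rows and
distinct columns. Keep each index $a$ independently with probability $1/m$. Let
$\bY^\circ$ be the submatrix of $\bY$ formed by the kept rows $i_a$ and, in
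every block, the kept columns $j_a$. It has rank at most $r$. Let $\bm U$ be the
part of $\bY^\circ$ in the positions $(i_a,j_a)$. Its rows are orthogonal, so
its singular values are the kept $\|\bY^{(i_aj_a)}\|$.

Form $\bm V$ from $\bY^\circ$ by zeroing each group $(i_a,j_{a'})$, $a\ne a'$,
whose norm exceeds $1$. Each such change has rank one. The Eckart--Young theorem
gives $\sum_l\min(\sigma_l^2(\bm U),1)\le
\operatorname{rank}\bm V+\|\bm U-\bm V\|_F^2$. Therefore
\[
 \sum_{a\text{ kept}}y_{i_aj_a}\le r+\sum_{a\ne a'\text{ kept}}y_{i_aj_{a'}} .
\]
Taking expectations, $\sum_ay_{i_aj_a}\le mr+m^{-1}\sum_{i,j}y_{ij}$.

By K\"onig's edge-coloring theorem, $T$ is a union of $d$ matchings and at most
$d^2$ other positions. The latter contribute at most $d^2r$, because
$y_{ij}\le\min(1,r)$. So $\sum_Ty_{ij}\le65d^2r+\frac1{64}\sum_{i,j}y_{ij}$. We
have $x_{ij}\le2y_{ij}+2\|\bZ^{(ij)}\|^2$, and the same with $x$ and $y$
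exchanged. This gives
\[
 \sum_Tx_{ij}\le\tfrac{33}{16}\|\bZ\|_F^2+130d^2r+\tfrac1{16}\sum_{i,j}x_{ij}.
\]
Moving $\frac1{16}\sum_Tx_{ij}$ to the left proves the claim. $\blacksquare$

\medskip\noindent\emph{Lemma 2}. There are $a,c_0\in(0,1)$ and $C_0$, depending
only on $\beta$, such that for each fixed $\Om\succ\bm0$,
\[
 \E\exp\big(-aK[G(\Om)-G(\Om_0)-c_0D(\De)+C_0b^2]\big)\le1 .\qquad\bullet
\]

\noindent\emph{Proof}. Put $y_0=16\beta^4$ and $a=1/(32\beta^4y_0)$. Let $y$
range over the eigenvalues of all the matrices
$\bY_k=\bS_k^{1/2}\De_k\bS_k^{1/2}$, so that $y>-1$. Split $\bY_k$ into its
spectral parts with $y\le y_0$ and $y>y_0$, and write $\De=\De'+\De''$
accordingly. Then $G(\Om)-G(\Om_0)=U+V$, where
\[
 U=\ip{\hat\bS}{\De'}-\sum_{y\le y_0}\ln(1+y),\qquad
 V=\ip{\hat\bS}{\De''}-\sum_{y>y_0}\ln(1+y).
\]

Let $v^2=\sum_{y\le y_0}y^2$. Then $\|\De'\|_F\le\beta v$ and
$\|\De_k'\|\le\beta y_0$. On $(-1,y_0]$ we have $y-\ln(1+y)\ge y^2/(4y_0)$.
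Hence
\[
 \E U\ge\frac{v^2}{4y_0}-\beta bv\ge\frac{3v^2}{16y_0}-C_0b^2,\qquad
 C_0=4y_0\beta^2 .
\]
Applying \eqref{mgf} to $-2a\De'$ gives
\[
 \ln\E e^{-2aKU}\le-2aK\,\E U+4a^2K\beta^4v^2
 \le-2aK\Big[\frac{v^2}{8y_0}-C_0b^2\Big].
\]

Next, $\De_k''\succeq\bm0$, $\Sg_z\succeq\beta^{-1}\bI$ and
$\bS_k^{-1}\succeq\beta^{-1}\bI$. So \eqref{det} gives
\[
 \E e^{-2aK\ip{\hat\bS}{\De''}}\le\prod_{y>y_0}(1+2ay/\beta^2)^{-K}.
\]
For $y>y_0$, concavity of the logarithm and the choice of $y_0$ give
\[
 \ln(1+2ay/\beta^2)\ge8a\ln(1+y/(4\beta^2))\ge4a\ln(1+y).
\]
Thus $\ln\E e^{-2aKV}\le-2aK\sum_{y>y_0}\ln(1+y)$.

By the Cauchy--Schwarz inequality,
\[
 \ln\E e^{-aK(U+V)}\le-aK\Big[\frac1{8y_0}\sum_y\ln(1+y^2)-C_0b^2\Big].
\]
Finally $\sigma_l(\De_k)\le\beta\sigma_l(\bY_k)$, so
$D(\De)\le\beta^2\sum_y\ln(1+y^2)$. Take $c_0=1/(8y_0\beta^2)$. $\blacksquare$

\medskip We now make Lemma 2 uniform in $\Om$. In case (a) of Theorem 1, read
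the following definitions, Lemma 3 and its proof with
$\mathcal E=\mathcal T=\emptyset$, $s=s_1=0$ and $d=1$.

Call an entry $(i,j,k)$ \emph{free} if $i=j$ or $(i,j,k)\in\mathcal T$. Call it
\emph{idle} if $(i,j)\in\mathcal E$ and it is not free. Call a pair $i\ne j$
\emph{null} if $(i,j)\notin\mathcal E$. Put
\[
 N=Mp+s_1+hs,\qquad
 Q(\De)=\sum_{\text{not free}}\rho_1(|\Delta_{ijk}|)
        +\sum_{\text{null}}\rho_2(\|\De^{(ij)}\|).
\]

\noindent\emph{Lemma 3}. Under the hypotheses of Theorem 1, with probability at
least $1-p^{-\gamma}$, all $\Om\succ\bm0$ satisfy
\[
 G(\Om)-G(\Om_0)\ge\tfrac12c_0D(\De)-\tfrac12Q(\De)-C(N/K+b^2).\qquad\bullet
\]

\noindent\emph{Proof}. Define a quantizer $q(\De)$ as follows. Round real and
imaginary parts toward zero, with mesh $K^{-1/2}$ on free entries and mesh
$\mu_1$ on all others. Then set to zero every null pair with
$\|\De^{(ij)}\|<\mu_2$. The array $q(\De)$ is Hermitian. Put $\delta=1/100$.

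\emph{Step 1: rounding error on null pairs.} For nonempty $J\subseteq[M]$ let
$x_J=|J|\ln(eM/|J|)+\ln p$, so that $|J|+\ln p\le x_J\le K$. Fix $i\ne j$, and
write $\bm w=\bW^{(ij)}$. For a unit vector $\bv$ supported on $J$, let $\bX$ be
the Hermitian array supported on $(i,j)$ and $(j,i)$ with $\bX^{(ij)}=\bv$.
Apply \eqref{mgf} to $\sqrt{x_J/K}\,\bX/(2\beta)$. Markov's inequality gives
\[
 \mathbb P\big(\operatorname{Re}\bv^H\bm w>C\sqrt{x_J/K}\big)
 \le e^{-(C/\beta-1/2)x_J}.
\]
For a given size $|J|$, take a union over the pairs, the sets $J$, and
$\frac12$-nets of their unit spheres. It has at most
$p^2\binom M{|J|}5^{2|J|}\le e^{7x_J}$ terms. Now sum over the sizes. With
probability at least $1-p^{-\gamma}/3$, we get $\|\bm w_J\|^2\le Cx_J/K$ for all
$i\ne j$ and all $J$.

Since $x_J\le|J|\ln(eM/h)+h+\ln p$, condition \eqref{tune} yields
$\|\bm w_J\|^2\le\delta^2(|J|\mu_1^2+\mu_2^2)$. Choosing
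$J=\{k:|w_k|>\delta\mu_1\}$ gives
$\sum_k(|w_k|-\delta\mu_1)_+^2\le\delta^2\mu_2^2$. Hence
\begin{equation}\label{dual}
 |\bv^H\bW^{(ij)}|\le\delta(\mu_1\|\bv\|_1+\mu_2\|\bv\|)\qquad
 \text{for all }i\ne j,\ \bv\in\mathbb C^M .
\end{equation}

Take a null pair. Let $\phi$ be its contribution to $Q(\De)$, and let
$\bv=(\De-q(\De))^{(ij)}$. Then $|v_k|\le|\Delta_{ijk}|$. If
$\|\De^{(ij)}\|<\mu_2$, then $\|\bv\|^2\le\rho_2(\|\De^{(ij)}\|)$ by \eqref{p1}.
Otherwise $|v_k|^2\le2\min(|\Delta_{ijk}|,\mu_1)^2\le2\rho_1(|\Delta_{ijk}|)$.
In both cases $\|\bv\|^2\le2\phi$. Since $\mu x\le\rho(x)+x^2$,
\begin{equation}\label{res1}
 \mu_1\|\bv\|_1+\mu_2\|\bv\|\le\phi+2\|\bv\|^2\le5\phi .
\end{equation}

\emph{Step 2: rounding error on the other entries.} Consider Hermitian arrays
$\bE$ supported on the free and idle entries, with real and imaginary parts
bounded by the mesh. Put
\[
 F(\bE)=\ip{\bW}{\bE}-\delta\mu_1\sum_{\text{idle}}
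 (|\operatorname{Re}E_{ijk}|+|\operatorname{Im}E_{ijk}|).
\]
This function is separable in the real coordinates, and linear in each one on
either side of zero. So its maximum is attained where every coordinate is $0$ or
$\pm$ the mesh.

At such a point, $F(\bE)=\ip{\bW}{\bE}-\delta\|\bE_{\rm idle}\|_F^2$ and
$\|\bE_{\rm free}\|_F^2\le2N/K$. Also $\|\bE_k\|\le3$. This is clear in case
(a), and in case (b) thinness gives $\|\bE_k\|\le2d\sqrt2\mu_1$. With
$u=\delta/(6\beta^2)$, \eqref{mgf} gives
\[
 \ln\E e^{uKF(\bE)}\le N-\tfrac12u\delta K\|\bE_{\rm idle}\|_F^2 .
\]
There are at most $N$ free and $Ms$ idle real coordinates. Each nonzero idle
coordinate adds $2\mu_1^2$ to $\|\bE_{\rm idle}\|_F^2$. Summing over the points,
\[
 \E e^{uK\max F}\le(3e)^N(1+2e^{-u\delta K\mu_1^2})^{Ms}\le(3e)^Ne^{hs}.
\]
As $N\ge p$, we have $\max F\le CN/K$ with probability at least
$1-p^{-\gamma}/3$.

For $\bE=\De-q(\De)$, an idle entry has
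$\mu_1(|\operatorname{Re}E_{ijk}|+|\operatorname{Im}E_{ijk}|)
\le2\rho_1(|\Delta_{ijk}|)$ by \eqref{p1}. Combining this with \eqref{dual},
\eqref{res1} and the symmetry $\bE\mapsto-\bE$, we obtain
\begin{equation}\label{res}
 |\ip{\bW}{\De-q(\De)}|\le Q(\De)/20+CN/K\qquad\text{for all }\De .
\end{equation}

\emph{Step 3: Kraft inequality.} A \emph{cell} is a nonempty set of all
$\Om\succ\bm0$ that share one value $q$ of $q(\De)$. Put $\kappa=aK/20$ and
$\Lambda(\De)=\sum_{\text{free}}\ln(1+K|\Delta_{ijk}|^2)$. Let $\ell_q$ be the
infimum of $\kappa Q(\De)+2\Lambda(\De)$ over the cell. By \eqref{tune},
\[
 \kappa\min(\lambda_1,\mu_1^2)\ge8,\qquad\kappa\mu_1^2\ge4\ln(eM/h),\qquad
 \kappa\mu_2^2\ge h+2\ln p .
\]
Since $\sum_{z\in\mathbb Z^2\setminus0}|z|^{-4}\le10$, \eqref{p2} gives
$\sum_{z\ne0}e^{-\kappa\rho_1(\mu_1|z|)}\le10e^{-\kappa\mu_1^2}\le h/M$. Also
$\sum_{z\in\mathbb Z^2}(1+|z|^2)^{-2}\le11$.

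Rounding does not increase any modulus. A null pair with nonzero quantized value
has $\rho_2(\|\De^{(ij)}\|)\ge\mu_2^2$. Summing coordinatewise over the entries
with $i\le j$, we find
\begin{equation}\label{kraft}
 \sum_qe^{-\ell_q}\le11^N(1+h/M)^{Ms}
 \big[1+e^{-\kappa\mu_2^2}(1+h/M)^M\big]^{p^2}\le e^{CN}.
\end{equation}

\emph{Step 4: representatives.} The array $\Om_0+q$ need not be positive
definite, so we apply Lemma 2 at a point inside each cell. Put
\[
 \Gamma(\De)=\E[G(\Om)-G(\Om_0)]-c_0D(\De)+C_0b^2 .
\]
Lemma 2 says that $\E e^{-aK[\ip{\bW}{\De}+\Gamma(\De)]}\le1$. In particular
$\Gamma\ge0$, by Jensen's inequality. In each cell choose a deterministic point
$\Om_0+\De_q$ that minimizes $\Gamma+Q/20$ to within $1/K$. By Markov's
inequality and \eqref{kraft}, with probability at least $1-p^{-\gamma}/3$,
\[
 \ip{\bW}{\De_q}\ge-\Gamma(\De_q)-\frac{\ell_q+CN}{aK}\qquad\text{for all }q .
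\]
For any $\Om$ in cell $q$, apply \eqref{res} to both $\De$ and $\De_q$:
\begin{align*}
 \ip{\bW}{\De}&\ge-\Gamma(\De_q)-\frac{Q(\De_q)}{20}-\frac{Q(\De)}{20}
   -\frac{\ell_q}{aK}-\frac{CN}K\\
 &\ge-\Gamma(\De)-\frac3{20}Q(\De)-\frac2{aK}\Lambda(\De)-\frac{CN}K .
\end{align*}
Equivalently,
\begin{equation}\label{almost}
 G(\Om)-G(\Om_0)\ge c_0D(\De)-\frac3{20}Q(\De)-\frac2{aK}\Lambda(\De)
 -\frac{CN}K-C_0b^2 .
\end{equation}

\emph{Step 5: absorbing $\Lambda$.} Put $\xi=12/(ac_0)$ and
$g(u)=\frac2{aK}\ln(1+Ku/\xi)$. Then $\frac2{aK}\ln(1+Ku)\le g(u)+C/K$.

With $m=64d$ we have $K\ge m^2\xi$. This follows from $K\ge C_*$ in case (a),
and from $d^2\mu_1^2\le1$ in case (b). Since
$\theta\ln(1+u/\theta)\le\ln(1+u)$ for $0<\theta\le1$,
\[
 3m^2g(\sigma^2/m^2)\le\tfrac12c_0\ln(1+\sigma^2).
\]
Moreover $g(x^2)\le\rho_1(x)$. For $x\le\mu_1$ this holds because
$g(x^2)\le x^2$. For $x>\mu_1$ we have
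$g(x^2)\le\mu_1^2+\frac4{aK}\ln(x/\mu_1)$, and \eqref{p2} and \eqref{tune} apply.

Use Lemma 1 on each single block $\De_k$, with $T$ its free positions. Summing
over $k$,
\[
 \frac2{aK}\Lambda(\De)\le\frac{c_0}2D(\De)+\frac18Q(\De)+\frac{CN}K .
\]
Substituting in \eqref{almost} completes the proof. $\blacksquare$

\section{Proofs of Theorem 1 and Corollaries 1--2}

\emph{Case (a).} Here $Q(\De)=P(\De)\le P(\Om)+P(\Om_0)$. Adding
$P(\Om)-P(\Om_0)$ to the bound of Lemma 3 gives \eqref{main}.

\smallskip\emph{Case (b).} Put $\eta=c_0/48$ and
$g_\nu(u)=\min\{\eta u,\rho_\nu(\sqrt u)\}$. This function is concave and
nondecreasing. For scalars or vectors $\bm\theta\ne\bm0$ and $\bv$,
subadditivity and concavity give
\[
 \rho_\nu(\|\bm\theta\|)-\rho_\nu(\|\bm\theta+\bv\|)
 \le\min\Big\{\rho_\nu(\|\bv\|),\
   \frac{\rho_\nu(\|\bm\theta\|)}{\|\bm\theta\|}\|\bv\|\Big\}
 \le g_\nu(\|\bv\|^2)+C\omega_\nu(\|\bm\theta\|).
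\]
The last step uses $\rho_\nu(x)\le\mu_\nu^2+\mu_\nu x$ and
$tx\le\eta x^2+t^2/(4\eta)$. Consequently
\[
 P(\Om)-P(\Om_0)\ge Q(\De)-\sum_{\mathcal T}g_1(|\Delta_{ijk}|^2)
 -\sum_{\mathcal E}g_2(\|\De^{(ij)}\|^2)-CR .
\]

We claim that $m^2g_\nu(\sigma^2/m^2)\le2\eta\ln(1+\sigma^2)$ for $m=64d$. For
$\sigma\le1$ the left side is at most $\eta\sigma^2$, which suffices. For
$\sigma>1$, \eqref{p1} and the hypothesis of (b) bound it by
\[
 m^2\mu_\nu^2+m\mu_\nu+m^2\lambda_\nu\ln\sigma\le\eta(1+\ln\sigma)
 \le2\eta\ln(1+\sigma^2).
\]

Apply Lemma 1 with $g_1$ to each block and its free positions. Apply it with
$g_2$ to the whole array, taking for $T$ the set $\mathcal E$ together with the
diagonal. The two sums above then total at most $12\eta D(\De)+Q(\De)/8$. Adding
Lemma 3,
\[
 L(\Om)-L(\Om_0)\ge\tfrac14c_0D(\De)+\tfrac38Q(\De)-CR,
\]
which implies \eqref{main}.

\smallskip\emph{Existence and Frobenius bounds.} We have
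\[
 1+\|\De\|_F^2\le\prod_{k,l}(1+\sigma_l^2(\De_k))=e^{D(\De)}.
\]
By \eqref{main}, the set $\{L\le L(\Om_0)\}$ is therefore bounded. On bounded
sets $L\to\infty$ at the boundary of the cone, so this set is compact. Hence a
global minimizer exists, and each one has $D(\hat\Om-\Om_0)\le CR$. This proves
the second bound in \eqref{frob}.

The first bound follows from
\begin{equation}\label{clip}
 \|[\Om]_B-\Om_0\|_F^2\le2(1+B)^4D(\De)\qquad(\Om\succ\bm0,\ B\ge\beta).
\end{equation}
To prove it, let $(x_i,\bm u_i)$ and $(y_j,\bv_j)$ be the eigenpairs of $\Ph_k$
and $\Ph_{0k}$. Since $y_j\le B$,
\[
 |\min(x_i,B)-y_j|\le(1+B)^2\,\big|(1+x_i)^{-1}-(1+y_j)^{-1}\big| .
\]
Square, multiply by $|\bm u_i^H\bv_j|^2$, and sum over $i,j$. The $k$th block on
the left of \eqref{clip} thus contributes at most $(1+B)^4\|\bm F_k\|_F^2$, where
\[
 \bm F_k=(\bI+\Ph_k)^{-1}-(\bI+\Ph_{0k})^{-1}
 =-(\bI+\Ph_k)^{-1}\De_k(\bI+\Ph_{0k})^{-1}.
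\]
The two expressions show that $\sigma_l(\bm F_k)\le\min\{1,\sigma_l(\De_k)\}$.
Since $\min(1,\sigma^2)\le2\ln(1+\sigma^2)$, \eqref{clip} follows. $\blacksquare$

\medskip\noindent\emph{Proof of Corollary 1}. From $x/(1+x)\le\ln(1+x)\le x$,
\begin{equation}\label{lam}
 \mu_\nu\epsilon\le\lambda_\nu\le\mu_\nu(\mu_\nu+\epsilon).
\end{equation}
In (i) and (ii) this gives $\lambda_1\ge C_*/K$ and
$\lambda_\nu\le2\max(\mu_1^2,\mu_2^2)$. So case (b) applies. Part (i) follows
from $\omega_\nu\le\mu_\nu^2$. For (ii), if $x\ge\sqrt K\mu_\nu^2$, then
\[
 \frac{\rho_\nu(x)}x\le\frac1{\sqrt K}\,
 \frac{\ln(1+K\mu_\nu^2)}{\ln(1+\sqrt K\mu_\nu)}\le\frac2{\sqrt K},
\]
so every $\omega_\nu$ term is at most $4/K$.

For (iii), take $h=1$. For $x\ge K^{-1/2}$ we have
$\rho_\nu(x)\ge\frac12\lambda_\nu\ln n$. Since $n\ge eM$, the lower bound $x$
required of $\mu_\nu$ in \eqref{tune} satisfies $\rho_\nu(x)\ge x^2$. Hence
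$\mu_\nu\ge x$, and case (a) applies. Finally
$P(\Om_0)\le(s_1\lambda_1+s\lambda_2)\ln(1+\beta n\sqrt M)$. $\blacksquare$

\medskip\noindent\emph{Proof of Corollary 2}. Let $\De=\Om^{(0)}-\Om_0$, and let
$\bW^+$ be the diagonal part of $\bW$. By \eqref{mgf},
$\E\|\bW^+\|_F^2\le CMp/K$. The constraint set contains $\Om_0$, and $G$ is
$\beta^{-2}$-strongly convex on it. On the event \eqref{dual}, optimality of
$\Om^{(0)}$ gives
\[
 \frac{\|\De\|_F^2}{2\beta^2}+(1-\delta)\bar P(\De)\le
 \big(\|\bW^+\|_F+b+2\mu_1\sqrt{s_1}+2\mu_2\sqrt s\big)\|\De\|_F .
\]
Hence $\bar P(\De)=O_P(\psi_h+b^2)$. By \eqref{lam},
$\lambda_\nu/\epsilon\le2\mu_\nu$, so $P\le2\bar P$. For every $j$, therefore,
\[
 L(\Om^{(j)})-L(\Om_0)\le L(\Om^{(0)})-L(\Om_0)\le\bar P(\De)+P(\De)
 \le3\bar P(\De).
\]
Now apply \eqref{main} and \eqref{clip}. $\blacksquare$

\section{Proof of Theorem 2}

We use Fano's inequality in the following form \cite{Chen}. Suppose a prior
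gives mass at most $\pi_*$ to every open ball of radius $r$. Suppose also that
each sampling law is within Kullback--Leibler divergence $I$ of one fixed law.
Then any estimator has error below $r$ with average probability at most
$(I+\ln2)/\ln(1/\pi_*)$.

\emph{Priors.} An \emph{atom} is a position $(\{i,j\},k)$ together with a sign.
We draw $J$ atoms in sequence, at distinct positions, in one of three ways.
\begin{enumerate}
\item Give each diagonal position a uniform random sign. Here $J=Mp$. Put $A=2$.
\item Split the nodes into two halves. Draw $J=s/2$ edges between the halves,
each uniformly among the unused pairs whose endpoints have current degree below
$d-1$. Use $k=1$ and sign $+$. At most $p/6$ nodes in each half reach degree
$d-1$, so at least $p^2/40$ pairs are always available. Put $A=\sqrt p/20$.
\item Fix a graph of the second kind, and fix $h$ disjoint sets of
$\lfloor M/h\rfloor$ bands. For each edge and each set, draw a band and a sign
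uniformly. Here $J=hs/2$. Put $A=2\lfloor M/h\rfloor$.
\end{enumerate}
In each case $A\ge2$. Given any fixed outcome, each draw equals one of its atoms
with conditional probability at most $1/A$. Choose the case with the largest
$J\ln A$. Then $cK\psi_h\le J\ln A\le K\psi_h$ and $J\ln A\ge p\ln2$.

Put $\theta^2=c_1\ln(A)/K$, with $c_1$ a small absolute constant. Let $\Th$ be
the real symmetric array with entries $\pm\theta$ at the drawn atoms and zeros
elsewhere. Then $\|\Th_k\|\le d\theta\le1/2$ and $\|\Th\|_F^2\le2J\theta^2$.

Two outcomes in one open ball of radius $r=\theta\sqrt J/4$ share more than
$3J/4$ atoms. By stochastic domination and the Chernoff bound, we may take
\[
 \pi_*=\mathbb P\big(\mathrm{Bin}(J,1/A)\ge3J/4\big)\le A^{-cJ},
\]
with $c$ independent of $c_1$.

\emph{Processes.} With $\varphi(x)=(1-2|x|)_+$, define
\[
 \bS_0^{-1}(f)=\bI+\sum_k\varphi\big((|f|-\tilde f_k)\,n/K\big)\Th_k,
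 \qquad|f|\le1/2 .
\]
The bumps do not overlap, and they vanish at $0$ and $\pm1/2$. So $\bS_0$ is
real, symmetric, even and Lipschitz. It is the PSD of a real Gaussian process
that satisfies (A1)--(A2) with $\beta=2$. This process has the required
sparsity, and $\Ph_{0k}=\bI+\Th_k$.

Let $\Sg$ be the covariance of the stacked sample. By Parseval's identity,
\[
 \|\Sg-\bI\|_F^2\le n\int_{-1/2}^{1/2}\|\bS_0(f)-\bI\|_F^2\,df
 \le8K\|\Th\|_F^2 .
\]
The matrices $\E\bm d_l\bm d_l^H-\bI$ are diagonal blocks of a unitary conjugate
of $\Sg-\bI$. Hence $\sum_k\|\E\hat\bS_k-\bI\|_F^2\le8\|\Th\|_F^2$. Also
$\sum_k\|\bS_k-\bI\|_F^2\le4\|\Th\|_F^2$. So $b^2\le24\|\Th\|_F^2\le\psi_h$ for
small $c_1$, and the process belongs to the class.

Since $\Sg\succeq\bI/2$, the divergence from standard white noise is at most
$\frac12\|\Sg-\bI\|_F^2\le8c_1J\ln A$. For small $c_1$ and large $p$, Fano's
inequality bounds the average probability of an error below $r$ by $1/2$. As
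$r^2=c_1J\ln(A)/(16K)\ge c\psi_h$, the theorem follows. $\blacksquare$

\end{document}
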